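# An Exact Part of the Capacity Boundary for Gaussian Broadcast Channels with Feedback and Any Number of Users

Claude

*Autonomous unpublished manuscript*

**Summary.** Truong and Yamamoto gave a code for the symmetric $M$-user Gaussian broadcast channel with feedback whose sum-rate is optimal among linear-feedback codes. We extend this type of code to unequal rates and noises, and prove optimality among *all* codes on part of the capacity boundary. For every $M\ge3$ and arbitrary common and individual noise variances, we find the minimum power in closed form for all rate tuples satisfying explicit separation inequalities. This determines an $(M-1)$-dimensional part of the boundary at every sufficiently large finite power. For the symmetric three-user channel, the formula holds whenever the two smallest rates differ by at least $\log_23$ bits. Under a separation condition with a channel-dependent constant, it also holds for almost every noise covariance matrix. The equal-rate point of the symmetric channel is not covered.

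## 1. Introduction

Feedback enlarges the capacity region of the additive white Gaussian noise broadcast channel (AWGN-BC), but the region for $M$ users is unknown. Ozarow and Leung [1] gave a two-user code, and an outer bound in which one user sees the other's output. Kramer [2] treated more users. Control-theoretic codes with larger rates were found by Elia [3] and by Ardestanizadeh, Minero and Franceschetti [4].

Belhadj Amor, Steinberg and Wigger [5] proved a duality with the multiple-access channel for linear-feedback codes and independent noises. It shows that the sum-rate in [4] is optimal within that class. With Ozarow's theorem [6], it also gives the whole two-user linear-feedback region. Optimality among all codes is known for physically degraded channels, where feedback does not help [7], and for the two-user sum-rate in the limit of infinite power [8].

Truong and Yamamoto [9, Theorem 2] used posterior matching to attain the linear-feedback sum-capacity of the symmetric channel with real coefficients, for every $M$ that is the order of a Hadamard matrix. They left the asymmetric $M$-user case for future work. Their theorem concerns equal noises and equal rates, and it compares the code only with other linear codes.

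In this paper we allow any $M$, unequal rates and unequal noises, and we compare with all codes. Theorem 1 gives a general linear scheme whose complex version recovers the sum-rate of [9]. Our main result, Theorem 2, shows that the $M$-user Ozarow–Leung outer bound is attained exactly when the rates satisfy explicit separation inequalities. For example, take three users with independent unit-variance noises and $R_1\ge R_2\ge R_3+\log_2 3$. The minimum power is then exactly

$$
\tfrac12\,2^{2R_1}+\tfrac16\,2^{2(R_1+R_2)}+\tfrac13\,2^{2(R_1+R_2+R_3)}-1 .
$$

For $M\ge3$ independent noises, we know of no earlier result that identifies a boundary point with all rates positive. The nearest analogue is Wang's theorem on "one-sidedly fair" rates for packet erasure channels [10], which uses a different coding method.

Several ingredients are known. Message points come from Schalkwijk and Kailath [11]. Vector message points and all-pass feedback filters appear in [3] and [12], and [5] and [8] write the input as a linear function of past noises. One of our two codes also uses block-Markov transmission, as in [13], and a modular sum in the spirit of [14] and [15]. The new step is a nested interpolation. The filter carrying the message of user $k$ also passes the combined observation of users $1,\dots,k$ to user $k+1$, without additional power.

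Section 2 gives the model and the outer bound. Sections 3 and 4 describe and analyze the linear scheme. Section 5 states the capacity theorem, and Section 6 proves it. Section 7 treats general noise covariances.

## 2. Channel Model and Preliminaries

### 2.1 Mathematical Notations

Logarithms are to base 2. A sequence $(x_t)_{t\ge0}$ is identified with the formal series $\sum_tx_tz^t$.

Let $\mathcal A$ be the ring of real rational functions without poles in $|z|\le1$. Their Taylor coefficients decay geometrically. Put $\langle f,g\rangle=\sum_tf_tg_t$ and $\|f\|_\infty=\max_{|z|\le1}|f(z)|$. We write $f\equiv g\pmod G$ if $f-g\in G\mathcal A$.

We call $G\in\mathcal A$ *all-pass with gain $r>1$* if $G(0)=1$ and $|G(z)|=r$ on $|z|=1$. An example is $(1-rz)/(1-z/r)$. Let $q$ be the monic real polynomial formed from the zeros of such a $G$ in $|z|<1$, counted with multiplicity. Then $G/q$ is invertible in $\mathcal A$. Jensen's formula and Parseval's identity give

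$$
|q(0)|=1/r,\qquad \langle G-1,G-1\rangle=r^2-1. \tag{1}
$$

The following lemma is classical. Its proof uses a standard device for Carathéodory's approximation theorem [16, Sect. 5.5].

**Lemma 1.** Let $f\in\mathcal A$ satisfy $f(0)=1$ and $\|f\|_\infty<r$, and let $H$ be all-pass. Then some all-pass $G$ with gain $r$ satisfies $G\equiv f\pmod H$.

*Proof.* Put $u=f/r$ and $u^*(z)=u(1/z)$, so that $u^*=\bar u$ on the unit circle. Let $\psi$ be a real finite Blaschke product whose zeros are the poles of $u^*$ in the disk, with multiplicity. Thus $\psi u^*\in\mathcal A$. Put $\chi=z\psi H/h$, where $h$ is the gain of $H$.

On the circle $|\chi|=1$, so the maximum principle gives $\|\chi u^*\|_\infty<1$. Hence

$$
G=r\,\frac{u+\chi}{1+\chi u^*}\in\mathcal A .
$$

On the circle $|1+\chi\bar u|=|\chi+u|$, so $|G|=r$. Finally,

$$
G-f=zH\cdot\frac{r(\psi-u\psi u^*)}{h(1+\chi u^*)}\in zH\mathcal A ,
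$$

which gives the congruence and $G(0)=1$. ∎

### 2.2 AWGN-BCs with Feedback

At time $t=0,\dots,n-1$, user $m$ receives

$$
Y^{(m)}_t=X_t+V^{(m)}_t,\qquad 1\le m\le M.
$$

The vectors $\mathbf V_t$ are i.i.d. $\mathcal N(0,\mathbf K)$ with $\mathbf K$ positive definite. Our main case is the model of [1] and [9],

$$
V_t^{(m)}=Z_t+Z_t^{(m)}, \tag{2}
$$

with independent Gaussian noises of variances $\sigma^2\ge0$ and $\sigma_m^2>0$.

The messages $W_m$ are independent, and $W_m$ is uniform on a set of at least $2^{nR_m}$ elements. The input $X_t$ is any function of the messages and all earlier outputs. User $m$ decodes $W_m$ from its own outputs. A tuple $\mathbf R\in[0,\infty)^M$ is *achievable with power $P$* if some sequence of codes has vanishing error probabilities and

$$
\limsup_{n\to\infty}\frac1n\sum_t\mathbb E[X_t^2]\le P .
$$

The capacity region $\mathcal C(P)$ is the closure of the set of these tuples. Let $P_{\min}(\mathbf R)$ be the infimum of the powers with which $\mathbf R$ is achievable.

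We next decompose the noise, omitting the time index. Let $\mathbf K_k$ be the leading $k\times k$ block of $\mathbf K$, and put

$$
\nu_k=\frac1{\mathbf 1^T\mathbf K_k^{-1}\mathbf 1},\qquad
\bar V^{(k)}=\nu_k\mathbf 1^T\mathbf K_k^{-1}(V^{(1)},\dots,V^{(k)})^T .
$$

Then $\bar Y^{(k)}=X+\bar V^{(k)}$ is the best unbiased linear combination of the first $k$ outputs, and

$$
\operatorname{cov}(\bar V^{(k)},V^{(m)})=\nu_k\qquad(m\le k). \tag{3}
$$

With $\bar V^{(M+1)}=0$ and $\nu_{M+1}=0$, define

$$
D^{(k)}=\bar V^{(k)}-\bar V^{(k+1)},\qquad d_k=\nu_k-\nu_{k+1}.
$$

By (3), $\operatorname{cov}(\bar V^{(j)},\bar V^{(k)})=\nu_{\max(j,k)}$. Hence the $D^{(k)}$ are independent, with variances $d_k$. Define

$$
P_0(\mathbf R)=\sum_{k=1}^Md_k\left(2^{2(R_1+\dots+R_k)}-1\right). \tag{4}
$$

The next lemma is the outer bound of [1] for $M$ users; see also [2]. For completeness we prove it by the entropy-power argument of [17] and [7].

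**Lemma 2.** $P_{\min}(\mathbf R)\ge P_0(\mathbf R)$ for every $\mathbf R$.

*Proof.* Let $Q_{k,t}$ consist of $W_1,\dots,W_k$ and the outputs of users $1,\dots,k$ before time $t$, with $Q_{0,t}$ constant.

The first $k$ outputs at time $t$ are equivalent to $\bar Y_t^{(k)}$ together with the differences $V^{(m)}_t-\bar V^{(k)}_t$, $m\le k$. By (3), these differences are independent of $\bar Y_t^{(k)}$, the messages and the past, taken jointly. Give user $k$ the first $k$ output sequences and $W_1,\dots,W_{k-1}$. Fano's inequality and the chain rule yield

$$
n(R_k-o(1))\le\sum_t\left[h(\bar Y^{(k)}_t|Q_{k-1,t})-h(\bar Y_t^{(k)}|Q_{k,t})\right].
$$

Let $\alpha_k$ and $\beta_k$ be the geometric means over $t$ of $2^{2h}/(2\pi e)$ for the first and second entropy, respectively. Then $\alpha_k\ge2^{2R_k-o(1)}\beta_k$.

For $k<M$, we have $\bar Y_t^{(k)}=\bar Y_t^{(k+1)}+D_t^{(k)}$, where $D_t^{(k)}$ is independent of $(\bar Y_t^{(k+1)},Q_{k,t})$. The conditional entropy power inequality and superadditivity of the geometric mean give $\beta_k\ge\alpha_{k+1}+d_k$. Also $\beta_M\ge d_M$ and $\alpha_1\le P+\nu_1+o(1)$. Combining these inequalities and letting $n\to\infty$, we obtain

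$$
P+\nu_1\ge\sum_kd_k2^{2(R_1+\dots+R_k)}.
$$

Since $\sum_kd_k=\nu_1$, the lemma follows. ∎

## 3. A Linear Coding Scheme with Vector Message Points

The scheme is specified by all-pass functions $G_m$ with gains $r_m$, and filters $B_j\in\mathcal A$, such that

$$
B_j(0)=0,\qquad B_j+\delta_{jm}\equiv0\pmod{G_m}\qquad\text{for all }j,m. \tag{5}
$$

Here $\delta_{jm}$ is Kronecker's delta. Let $q_m$ be the polynomial associated with $G_m$ in Section 2.1, and let $\ell_m$ be its degree.

Identify $\mathbb R^{\ell_m}$ with the polynomials of degree less than $\ell_m$, and let $\mathbf e$ denote the constant polynomial 1. Let $A_m$ be the matrix of multiplication by $z$ modulo $q_m$. Its eigenvalues lie in the open unit disk, and $|\det A_m|=1/r_m$ by (1).

### 3.1 Encoding Scheme

**Initialization.** For $R_m<\log r_m$, put $L_m=2^{n(\log r_m-R_m)/\ell_m}$. The lattice $L_mA_m^n\mathbb Z^{\ell_m}$ has covolume $2^{-nR_m}$. By averaging over translations, some translate has at least $2^{nR_m}$ points in $[0,1)^{\ell_m}$. These points represent the messages of user $m$. The selected message point is denoted by $\Theta_m$.

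**Transmission.** The encoder sends the first $n$ coefficients of

$$
X(z)=\sum_{j=1}^MB_j(z)\left(V^{(j)}(z)-\Theta_j(z)\right). \tag{6}
$$

Since $B_j(0)=0$, each input involves only earlier noises, which the encoder knows from feedback.

### 3.2 Decoding Scheme

User $m$ computes

$$
\hat\Theta_{m,t}=\sum_{s<t}Y_s^{(m)}A_m^s\mathbf e, \tag{7}
$$

which is the remainder of $\sum_{s<t}Y_s^{(m)}z^s$ modulo $q_m$. The normalized error $S_t^{(m)}=A_m^{-t}(\Theta_m-\hat\Theta_{m,t})$ satisfies

$$
S_{t+1}^{(m)}=A_m^{-1}\left(S_t^{(m)}-Y_t^{(m)}\mathbf e\right).
$$

This is a vector form of the recursion in [9].

At the end, user $m$ chooses the unique point $\theta$ of the translated lattice for which $A_m^{-n}(\theta-\hat\Theta_{m,n})\in[-L_m/2,L_m/2)^{\ell_m}$. The decision is correct if every coordinate of $S_n^{(m)}$ has modulus less than $L_m/2$.

## 4. Error Analysis for the Linear Coding Scheme

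**Theorem 1.** Under (5), every tuple with $R_m<\log r_m$ for all $m$ is achievable with power

$$
P_B=\sum_{j,l}K_{jl}\langle B_j,B_l\rangle .
$$

For some $\kappa>0$ and all large $n$, the maximal error probability of user $m$ is at most $\exp\left(-\kappa\,2^{2n(\log r_m-R_m)/\ell_m}\right)$.

*Proof.* By (5), $H_{mj}=(B_j+\delta_{jm})/q_m$ belongs to $\mathcal A$. From (6),

$$
Y^{(m)}=\Theta_m+q_mE^{(m)},\qquad E^{(m)}=\sum_jH_{mj}\,(V^{(j)}-\Theta_j).
$$

Drop the index $m$, let $n\ge\ell$, and let $[\cdot]_n$ denote truncation to degrees below $n$. There is a polynomial $a$ of degree less than $\ell$ such that $q[E]_n=[qE]_n+z^na$. Therefore

$$
\Theta-[Y]_n=z^na-q[E]_n .
$$

Reducing modulo $q$ gives $S_n=a$. The coefficients of $a$ are fixed linear combinations of $E_{n-\ell},\dots,E_{n-1}$.

All filter coefficients decay geometrically. Hence the following hold whenever the message points lie in a fixed bounded set.

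- **(i)** Given the messages, each coordinate of $S_n^{(m)}$ is Gaussian. Its mean has modulus at most $c_1$ and its variance is at most $c_2$, where $c_1,c_2>0$ do not depend on $n$ or the messages.
- **(ii)** The noise part of $X_t$ has mean zero and variance at most $P_B$. The message part $\sum_jB_j\Theta_j$ has bounded total energy.

By (ii), $\sum_{t<n}\mathbb E[X_t^2]\le nP_B+O(1)$. By (i), the error probability is at most $2\ell_m\exp(-(L_m/2-c_1)^2/(2c_2))$ once $L_m>2c_1$. ∎

**Remark 1.** Theorem 1 also holds for complex filters, with the Hermitian inner product. Treat two real channel uses as one complex use, and replace $\mathbb Z$ by $\mathbb Z[i]$ and intervals by squares. The real determinant of $A_m$ becomes $r_m^{-2}$, so rates and power per real use are unchanged.

For $\mathbf K=\mathbf I$ and $r>1$, take

$$
\zeta_m=\frac{e^{2\pi im/M}}r,\qquad G_m=\frac{1-z/\zeta_m}{1-\bar\zeta_mz},\qquad B_m=\frac{G_m-1}{\lambda}\prod_{j\ne m}G_j,
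$$

where $\lambda=\prod_{j\ne m}G_j(\zeta_m)=M(1-r^{-2})/(1-r^{-2M})\in[1,M]$. Then (5) holds, and (1) gives $P=P_B=(r^{2M}-1)/\lambda$. The sum-rate is $\frac12\log(1+P\lambda)$, and

$$
(1+P\lambda)^{M-1}=\left[1+(P/M)\lambda(M-\lambda)\right]^M .
$$

This choice of zeros corresponds to the code of [4]. It recovers the sum-rate of [9, Theorem 2] for every $M$.

## 5. Capacity Boundary of the $M$-user AWGN-BC with Feedback

In Sections 5 and 6 the noise is given by (2). Put

$$
\tau_k=\Big(\sum_{m\le k}\sigma_m^{-2}\Big)^{-1},\qquad w_k=\frac{\tau_{k+1}}{\tau_k}\in(0,1)\quad(k<M).
$$

Then $\nu_k=\sigma^2+\tau_k$ for $k\le M$, and every $d_k$ is positive. For a rate tuple $\mathbf R$, put $r_k=2^{R_k}$ and define

$$
\rho_M=r_M,\qquad\rho_k=r_k(1-w_k+w_k\rho_{k+1}).
$$

For $k<M$, consider the separation condition

$$
(1-w_k)\,r_k-\frac1{r_k}\ \ge\ w_k\,\rho_{k+1}. \tag{$C_k$}
$$

**Theorem 2.** Let $M\ge3$, and number the users of channel (2) in any order. Suppose that $(C_2),\dots,(C_{M-1})$ hold, together with one of the following:

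- **(a)** $(C_1)$ holds;
- **(b)** $R_1\ge R_2$ and $\sigma_1^2=\max_m\sigma_m^2$.

Then

$$
P_{\min}(\mathbf R)=P_0(\mathbf R)=\sum_{k=1}^Md_k\left(2^{2(R_1+\dots+R_k)}-1\right),
$$

and $\mathbf R$ lies on the boundary of $\mathcal C(P_0(\mathbf R))$. In case (a), the real linear codes of Section 3 suffice.

The proof is in Section 6. A simple sufficient condition for $(C_k)$ is

$$
R_k\ge R_{k+1}+\dots+R_M+\log\frac1{1-w_k}. \tag{8}
$$

Indeed, put $x=r_{k+1}\cdots r_M$. Induction gives $1\le\rho_{k+1}\le x$. Under (8), the left side of $(C_k)$ is at least $x-(1-w_k)/x\ge w_kx$.

The tuples that satisfy (8) strictly for all $k<M$ form a nonempty open set, which is preserved when $R_1$ increases. Thus Theorem 2 determines an $(M-1)$-dimensional part of the boundary for every sufficiently large $P$.

For the channel of [9, Theorem 2], $w_k=k/(k+1)$, and (b) holds as soon as the rates are sorted.

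**Corollary 1 (symmetric channel).** Let $M\ge3$, $\sigma^2=0$ and $\sigma_m^2=1$, and order the rates decreasingly. If $R_k\ge R_{k+1}+\dots+R_M+\log(k+1)$ for $2\le k\le M-1$, then

$$
1+P_{\min}(\mathbf R)=\sum_{k=1}^{M-1}\frac{2^{2(R_1+\dots+R_k)}}{k(k+1)}+\frac{2^{2(R_1+\dots+R_M)}}M .
$$

For $M=3$, the only restriction is $R_2-R_3\ge\log3$. On every ray whose two smallest coordinates differ, the boundary is therefore known exactly for all sufficiently large $P$. For example, $(\log5,\log5,1)$ has minimum power $949$ with feedback and $2499$ without it.

**Corollary 2 (equal rates, unequal noises).** We have $P_{\min}(R,\dots,R)=\sum_kd_k(2^{2kR}-1)$ in each of the following cases:

1. $M=3$, $\sigma_1^2\ge\sigma_2^2$, $\sigma_3^{-2}>\sigma_1^{-2}+\sigma_2^{-2}$, and $2^{2R}\ge1/(1-2w_2)$.
2. $M\ge3$, $\sigma_{m+1}^2\le\sigma_m^2/4$ for all $m<M$, and $0.6\le R\le1.4$.

*Proof.* Put $r=2^R$. In the first case, (b) holds, $w_2<1/2$, and $(C_2)$ reads $(1-2w_2)r^2\ge1$.

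In the second case, $w_k\le1/4$ and $1.5<r<2.7$. Induction gives $\rho_k\le3r/(4-r)$, so every $(C_k)$ follows from

$$
3r^2(3-r)-4(4-r)\ge0 .
$$

The left side is concave on $[1.5,2.7]$ and positive at both ends. ∎

**Corollary 3 (weighted sum-capacity).** Let $1=\mu_1>\dots>\mu_M>\mu_{M+1}=0$ and $\eta_k=\mu_k-\mu_{k+1}$. Define $r_1,\dots,r_M>0$ by

$$
(r_1\cdots r_k)^2=\eta_k(P+\nu_1)/d_k .
$$

If the rates $\log r_k$ are nonnegative and satisfy the hypotheses of Theorem 2, then

$$
\max_{\mathbf R\in\mathcal C(P)}\sum_m\mu_mR_m=\frac12\sum_k\eta_k\log\frac{\eta_k(P+\nu_1)}{d_k}. \tag{9}
$$

For each weight vector in a nonempty open set, whose closure contains $(1,\dots,1)$, this holds for all sufficiently large $P$.

*Proof.* We have $\sum_m\mu_mR_m=\sum_k\eta_k(R_1+\dots+R_k)$ and $\sum_k\eta_k=1$. Jensen's inequality and Lemma 2 give

$$
\sum_k\eta_k\log\frac{d_k2^{2(R_1+\dots+R_k)}}{\eta_k}\le\log(P+\nu_1).
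$$

The stated tuple gives equality and has $P_0=P$, so (9) follows from Theorem 2.

The numbers $r_2,\dots,r_M$ depend continuously on the weights and not on $P$, while $r_1\to\infty$ with $P$. It therefore suffices that $r_2,\dots,r_M>1$ and that $(C_2),\dots,(C_{M-1})$ hold strictly. Any such numbers arise from $\eta_k\propto d_k(r_2\cdots r_k)^2$. By (8) we may let $r_M\to\infty$, and then $\mu_M=\eta_M\to1$. ∎

## 6. Proof of Theorem 2

We first reduce the design of a linear code to interpolation. Suppose that all $d_k$ are positive. Then the $D^{(k)}$ form an orthogonal basis of the span of the noises, so we can write

$$
V^{(m)}=\sum_k(1-\phi_{mk})D^{(k)}. \tag{10}
$$

By (3), $\phi_{mk}=0$ for $k\ge m$. The next lemma holds for any $\mathbf K$ with all $d_k>0$.

**Lemma 3.** Let $G_1,\dots,G_M$ be all-pass with gains $2^{R_1},\dots,2^{R_M}$, and put $F_k=G_1\cdots G_k$. Suppose that

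$$
F_k\equiv\phi_{mk}\pmod{G_m}\qquad(k<m). \tag{11}
$$

Then there are filters satisfying (5) with $P_B=P_0(\mathbf R)$.

*Proof.* Write $D^{(k)}=\sum_jT_{kj}V^{(j)}$ and set $B_j=\sum_k(F_k-1)T_{kj}$. Then $B_j(0)=0$. By (10), the matrix $(1-\phi_{mk})$ is the inverse of $\mathbf T$, so

$$
B_j+\delta_{jm}=\sum_k(F_k-\phi_{mk})T_{kj}.
$$

Terms with $k<m$ are divisible by $G_m$ by (11). For $k\ge m$, we have $\phi_{mk}=0$, and $G_m$ is a factor of $F_k$. This proves (5).

Since $\mathbf{TKT}^T=\operatorname{diag}(d_k)$, we get $P_B=\sum_kd_k\langle F_k-1,F_k-1\rangle$. By (1), this equals $P_0(\mathbf R)$. ∎

The power depends only on the gains, so the remaining freedom in the $G_k$ can be used to satisfy (11) at no cost.

For channel (2), put $g_k=1/(1-w_k)$. We have

$$
\bar V^{(k+1)}=w_k\bar V^{(k)}+(1-w_k)V^{(k+1)}, \tag{12}
$$

and hence $V^{(k+1)}=\bar V^{(k)}-g_kD^{(k)}$. Since $\bar V^{(k)}=\sum_{j\ge k}D^{(j)}$, it follows that

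$$
\phi_{m,m-1}=g_{m-1},\qquad\phi_{mk}=1\quad(k\le m-2). \tag{13}
$$

**Lemma 4.** Let $M\ge2$ and $r_1,\dots,r_M>1$, and let $(C_1),\dots,(C_{M-1})$ hold strictly. Then there are all-pass functions $G_k$ with gains $r_k$ such that

$$
G_k\equiv g_k\pmod{G_{k+1}},\qquad G_k\equiv1\pmod{G_m}\quad(m\ge k+2). \tag{14}
$$

These functions satisfy (11).

*Proof.* We use downward induction on $k$. Along with $G_k$ we construct $p_k\in\mathcal A$ such that

$$
\begin{gathered}
p_k(0)=1,\qquad\|p_k\|_\infty\le\rho_k,\\
p_k\equiv0\pmod{G_k},\qquad p_k\equiv1\pmod{G_m}\quad(m>k).
\end{gathered}\tag{15}
$$

Start with $p_M=G_M=(1-r_Mz)/(1-z/r_M)$.

For $k<M$, abbreviate $r=r_k$, $g=g_k$, $p=p_{k+1}$ and $\rho=\rho_{k+1}$. The strict form of $(C_k)$ is

$$
r-g/r>(g-1)\rho .
$$

Since $\rho\ge1$, this implies $(r-g)(r+1)>0$, so $g<r$. It also shows that $s=(g-1)/(r-g/r)$ satisfies $0<s\rho<1$. Define

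$$
f=r\,\frac{g/r-sp}{1-(g/r)sp}.
$$

The map $x\mapsto(g/r-x)/(1-gx/r)$ preserves the open unit disk, and $\|sp\|_\infty<1$. Hence $f\in\mathcal A$ and $\|f\|_\infty<r$. Direct calculation gives

$$
f-g=\frac{s(g^2/r-r)}{1-(g/r)sp}\,p,\qquad f-1=\frac{g-1}{1-(g/r)sp}\,(1-p).
$$

By (15) for $p$, we have $f(0)=1$, and $f$ satisfies the congruences required of $G_k$ in (14). Lemma 1 with $H=G_{k+1}\cdots G_M$ now gives $G_k$.

Set

$$
p_k=G_k\,(1-w_k+w_kp_{k+1}).
$$

The first three properties in (15) are immediate. Modulo $G_{k+1}$, we have $p_k\equiv g_k(1-w_k)=1$. Modulo $G_m$ with $m\ge k+2$, both factors are congruent to 1. This completes the induction.

Multiplying the congruences (14) and comparing with (13) gives (11). ∎

We now prove Theorem 2. By Lemma 2, only achievability remains.

The left side of $(C_k)$ increases strictly with $r_k$, and its right side is continuous and depends only on later rates. We can therefore raise $R_M,R_{M-1},\dots,R_1$ in turn by arbitrarily small amounts, so that all rates are positive and all assumed rate inequalities are strict. Since $P_0$ is continuous, it suffices to prove the following for such tuples $\mathbf R$: *every tuple strictly below $\mathbf R$ in each coordinate is achievable with power $P_0(\mathbf R)$.*

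### 6.1 Case (a)

Apply Lemma 4, Lemma 3 and Theorem 1.

### 6.2 Case (b)

Here $R_1>R_2$. We superimpose two codes.

**Lower layer.** Replace users 1 and 2 by a virtual user, numbered 2, with output

$$
\bar Y^{(2)}=w_1Y^{(1)}+(1-w_1)Y^{(2)}.
$$

Together with users $3,\dots,M$, this is a channel of the form (2) in which the virtual user has individual noise variance $\tau_2$. Its parameters $w_k$ and $d_k$, $k\ge2$, are unchanged. Lemmas 4 and 3 give a linear scheme for it with gains $r_2,\dots,r_M$ and power

$$
P'=\sum_{k\ge2}d_k\left((r_2\cdots r_k)^2-1\right).
$$

Denote its input by $X'$, and put $\tilde Y^{(m)}=X'+V^{(m)}$ for each of the $M$ real users.

Users $3,\dots,M$ use the message points of Section 3. For the virtual user we choose message points that form a group. Write $A=A_2$ and $\ell=\ell_2$, and let $\Lambda=nA^n\mathbb Z^\ell$. Since $\|nA^n\|\to0$, there are $\ell$ points of $\Lambda$ within $o(1)$ of the standard basis vectors. They generate a sublattice $\Lambda'$ of covolume $1+o(1)$. The group $\mathcal G=\Lambda/\Lambda'$ has size

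$$
|\mathcal G|=(1+o(1))\,n^{-\ell}2^{nR_2}.
$$

Represent its elements by the points of $\Lambda$ in the half-open parallelepiped spanned by the chosen generators. These points lie in a fixed bounded set, so (i) and (ii) of Section 4 apply.

**Splitting the message point.** Let the virtual user's message point be $\Theta=nA^n\mathbf i$, with $\mathbf i\in\mathbb Z^\ell$. Put

$$
\mathbf u_1=\frac{w_1}nA^{-n}\sum_{t<n}\tilde Y^{(1)}_tA^t\mathbf e,\qquad
\mathbf u_2=\frac{1-w_1}nA^{-n}\sum_{t<n}\tilde Y^{(2)}_tA^t\mathbf e .
$$

By (7) and (12), $\mathbf u_1+\mathbf u_2=\mathbf i-S_n^{(2)}/n$.

Let $\boldsymbol\omega$ be uniform on $[0,1)^\ell$, independent of the messages and noises, and known to everyone. With coordinatewise rounding, define the elements

$$
J_1=nA^n\lfloor\mathbf u_1+\boldsymbol\omega\rfloor,\qquad J_2=nA^n\lceil\mathbf u_2-\boldsymbol\omega\rceil
$$

of $\mathcal G$. We have $\lceil\mathbf u_2-\boldsymbol\omega\rceil=\mathbf i-\lfloor\mathbf u_1+\boldsymbol\omega+S_n^{(2)}/n\rfloor$. Adding $x$ changes the floor of a uniformly dithered number with probability at most $|x|$. Hence (i) gives

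$$
\mathbb P(J_1+J_2\ne\Theta)\le\mathbb E\|S_n^{(2)}\|_1/n\to0. \tag{16}
$$

**Upper layer.** Fix $R$ with $R_2<R<R_1$, and put $P''=(r_1^2-1)(P'+\nu_1)$. Let $\mathcal U$ be a set of size $\lfloor2^{n(R-R_2)}\rfloor$. For each index in $\mathcal G\times\mathcal U$, draw an independent codeword uniformly from the sphere of radius $\sqrt{nP''}$ in $\mathbb R^n$. The encoder adds one codeword to $X'$, which it still computes from the noises by (6). The index, specified below, and the lower layer are both independent of this codebook.

Every user can decode this layer by the usual nearest-neighbor argument [18], as follows. The disturbance $\tilde Y^{(m)}$ differs from a stationary ergodic Gaussian sequence by a sequence of bounded expected energy. Its empirical power thus converges in probability to

$$
N_m=P'+\sigma^2+\sigma_m^2\le P'+\nu_1,
$$

where we used that $\sigma_1^2$ is the largest variance. The cosine of the angle between the output and the transmitted codeword converges in probability to

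$$
\sqrt{P''/(P''+N_m)}\ge\sqrt{1-r_1^{-2}}.
$$

Fix $c$ with $\sqrt{1-2^{-2R}}<c<\sqrt{1-r_1^{-2}}$. Any other codeword has cosine at least $c$ with probability at most $(1-c^2)^{(n-1)/2}$. There are at most $2^{nR}$ codewords for large $n$, so the union bound tends to zero.

Thus, with probability tending to one, each user $m$ learns the index, subtracts the codeword, and obtains $\tilde Y^{(m)}$.

**Combining the layers.** Use $N+1$ blocks of length $n$. For block $b\le N$, user 1 has a message $(U_b,U_b')\in\mathcal G\times\mathcal U$, and user 2 has a message $W_{2,b}\in\mathcal G$.

- In block $b$, the lower layer carries $\Theta_b=U_b+W_{2,b}$ and the messages of users $3,\dots,M$.
- After block $b$, the encoder knows $J_{1,b}$ from feedback. It sets $I_b=U_b-J_{1,b}$.
- In block $b+1$, the upper layer carries $(I_b,U'_b)$.

The first upper layer and the last lower layer carry fixed dummy values.

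User 1 reads $U_b'$ and computes $U_b=I_b+J_{1,b}$. Outside the event in (16), user 2 obtains

$$
J_{2,b}-I_b=\Theta_b-U_b=W_{2,b}.
$$

The other users decode from $\tilde Y^{(m)}$ as in Section 3. For fixed $N$, the error probability averaged over the codebook and $\boldsymbol\omega$ tends to zero. We fix a realization that is at least as good as the average.

In each block, the upper codeword is independent of that block's noise. By (ii), its expected inner product with $X'$ is $O(\sqrt n)$. The limiting power is therefore at most

$$
P'+P''=r_1^2(P'+\nu_1)-\nu_1=P_0(\mathbf R).
$$

Taking $N$ large and $R$ close to $R_1$ gives every tuple strictly below $\mathbf R$.

In both cases we have shown $P_{\min}(\mathbf R)=P_0(\mathbf R)$. Time-sharing with silence shows that $\gamma\mathbf R$ is achievable with power $P_0(\mathbf R)$ for every $\gamma<1$, so $\mathbf R\in\mathcal C(P_0(\mathbf R))$. It is a boundary point by Lemma 2, because $P_0$ increases strictly in each rate. ∎

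## 7. AWGN-BCs with General Noise Covariance

Call $\mathbf K$ *regular* if all $d_k$ are positive and $\phi_{mk}\ne0$ for all $k<m$. The quantities $d_k$ and $d_k\phi_{mk}$ are rational functions of $\mathbf K$, and they are nonzero at $\mathbf K=\mathbf I$ by (13). Hence almost every positive definite matrix is regular, for every ordering of the users.

**Theorem 3.** For every regular $\mathbf K$ there is a constant $c(\mathbf K)$ such that $P_{\min}(\mathbf R)=P_0(\mathbf R)$ whenever

$$
R_k\ge R_{k+1}+\dots+R_M+c(\mathbf K)\qquad(1\le k<M).
$$

The real linear codes of Section 3 suffice.

*Proof.* Put $\phi_{m0}=1$. For each $k<M$, define $c_{kk},\dots,c_{kM}$ by

$$
\sum_{j=k}^{m-1}c_{kj}\frac{\phi_{mj}}{\phi_{mk}}=\frac{\phi_{mk}}{\phi_{m,k-1}}\quad(k<m\le M),\qquad\sum_{j=k}^Mc_{kj}=1. \tag{17}
$$

This system is triangular with nonzero diagonal. Put $c(\mathbf K)=\log\max_k\sum_j|c_{kj}|$. As in Section 6, we may assume positive rates and strict inequalities.

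By downward induction we construct all-pass functions $G_k$ with gains $r_k=2^{R_k}$ and

$$
G_k\equiv\phi_{mk}/\phi_{m,k-1}\pmod{G_m}\qquad(m>k). \tag{18}
$$

Choose any $G_M$ with gain $r_M$. Given $G_{k+1},\dots,G_M$, let

$$
f=\sum_{j=k}^Mc_{kj}\,G_{k+1}\cdots G_j,
$$

where the empty product is 1.

Modulo $G_m$, the $j$th product is congruent to $\phi_{mj}/\phi_{mk}$ for $j<m$ and to 0 for $j\ge m$. By (17), $f(0)=1$, and $f$ satisfies the congruences in (18). Moreover,

$$
\|f\|_\infty\le2^{c(\mathbf K)}r_{k+1}\cdots r_M<r_k .
$$

Lemma 1 with $H=G_{k+1}\cdots G_M$ gives $G_k$.

The congruences (18) multiply to (11). Lemma 3 and Theorem 1 give achievability, and Lemma 2 gives the converse. ∎

## 8. Conclusion

We showed that the Ozarow–Leung outer bound is attained, for any number of users and at finite power, when the rates satisfy explicit separation conditions. For the symmetric three-user channel, this leaves only the tuples whose two smallest rates are within $\log 3$ bits of each other. We also obtained the equal-rate capacity of certain asymmetric channels in stated ranges, and the weighted sum-capacity for an open set of weights at large power.

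We do not determine the unweighted sum-capacity of the symmetric channel, where Remark 1 only reproduces the known linear-feedback value. It also remains to decide how far the separation conditions can be relaxed.
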